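\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\def\NP{{\rm NP}}
\def\RP{{\rm RP}}
\def\<{\langle}
\def\>{\rangle}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\cH{{\cal H}}
\def\id{{\rm I}}
\def\eps{\varepsilon}
\def\Cov{{\rm Cov}}
\def\atanh{{\rm atanh}}
\def\sign{{\rm sign}}
\def\hZ{\widehat{Z}}
\def\htheta{\hat{\theta}}
\def\bhtheta{\boldsymbol{\hat{\theta}}}
\def\btheta{{\boldsymbol{\theta}}}
\def\btau{{\boldsymbol{\tau}}}
\def\bsigma{{\boldsymbol{\sigma}}}
\def\bmu{{\boldsymbol{\mu}}}
\def\bx{{\boldsymbol{x}}}
\def\by{{\boldsymbol{y}}}
\def\be{{\boldsymbol{e}}}
\def\bX{{\boldsymbol{X}}}
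\def\bzero{{\boldsymbol{0}}}
\def\bone{{\boldsymbol{1}}}

\title{A Short Proof of the Hardness of\\ Estimation from Sufficient Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Montanari proved that, under three regularity conditions, an efficient
algorithm that recovers the parameters of a binary exponential family from
its sufficient statistics can be used to approximate the partition function.
His reduction maximizes the free energy by projected gradient, integrates its
gradient along a second path, and then checks that both steps tolerate
estimation errors. We prove the same theorem with a single greedy walk on a
grid, which adds up its own gains. Every gain is known up to a small relative
error, and this one fact bounds both the length of the walk and the error of
the total. The proof uses only calculus and a union bound.
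\end{abstract}

\section{Introduction}

Sufficient statistics determine the parameters of an exponential family, but
recovering the parameters from them can be computationally hard. This was
shown independently by Montanari \cite{Mon15} and by Bresler, Gamarnik and
Shah \cite{BGS14}. The purpose of this note is to give a simpler proof of
Montanari's main theorem.

The setting is the family of distributions on $\{0,1\}^p$ given by
\begin{align}
p_{\btheta}(\bx)=\frac{1}{Z(\btheta)}\,h(\bx)\,e^{\<\btheta,\bx\>}\,,\qquad
Z(\btheta)=\sum_{\bx\in\{0,1\}^p}h(\bx)\,e^{\<\btheta,\bx\>}\,,
\end{align}
where $h>0$ is a known weight and $\btheta\in\reals^p$ is unknown. The sample
mean is sufficient, and converges to $\btau_*(\btheta)\equiv\E_{\btheta}\{\bX\}$.
Estimating $\btheta$ from it therefore amounts to computing the inverse
$\btheta_*$ of the map $\btau_*$. The theorem says that \emph{an efficient
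algorithm for $\btheta_*$ yields an efficient approximation of $Z(\bzero)$}.
For many weights the latter is impossible unless $\RP=\NP$.

\subsection{The idea of the proof}

As in \cite{Mon15,BGS14}, we view $-\btheta_*$ as the gradient of a concave
function $F$, whose maximum is $\log Z(\bzero)$. The estimator reveals the
slopes of $F$ but not its values.

Put a fine grid on the space of means, and start at the corner near $\bzero$.
There almost all the probability sits on one configuration, so the value of
$F$ is known. Step to a neighboring grid point whenever the estimator reports
that this gains a noticeable amount of height, and keep a running total of the
reported gains. When no such step is left, concavity implies that we are almost at
the top. Since only noticeable gains were accepted, each is correct up to a
small \emph{relative} error. The gains are all positive, so their total has the
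same relative error, whatever the number of steps and the route taken.

\subsection{Paper outline}

Section \ref{sec:Main} states and proves the theorem. Section
\ref{sec:Example}, which is not needed for that proof, treats the
anti-ferromagnetic Ising model, where a straight line can replace the walk.
Section \ref{sec:Discussion} compares the argument with earlier ones. The one
textbook fact that we use is proved in Appendix \ref{app:Expo}.

\subsection{Notations}

We mostly keep the notation of \cite{Mon15}. Vectors are in boldface, $\be_i$
is the $i$-th standard basis vector, and $\bone=(1,\dots,1)$. Probability, mean
and covariance for $\bX\sim p_{\btheta}$ are written $\prob_{\btheta}$,
$\E_{\btheta}$ and $\Cov_{\btheta}$. Logarithms are natural.

\section{From parameter estimation to the partition function}
\label{sec:Main}

For each $p\ge 1$, let $\cH_p$ be a set of weights
$h:\{0,1\}^p\to\reals_{>0}$, and let $\cH=(\cH_p)_{p\ge 1}$. A weight is
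specified by a description of length at least $p$, from which its values can be
computed efficiently to any prescribed relative accuracy.

\begin{definition}\label{def:Estimator}
A \emph{polynomial consistent estimator from sufficient statistics} for $\cH$
takes as input $h\in\cH_p$, $\btau\in(0,1)^p$ and $\xi>0$. It outputs a vector
$\bhtheta(\btau,\xi)$ within Euclidean distance $\xi$ of a solution $\btheta$
of $\btau_*(\btheta)=\btau$. Its running time is polynomial in $p$, in $1/\xi$
and in the description lengths of $h$ and $\btau$.
\end{definition}

\begin{theorem}[Montanari {\cite[Theorem 1]{Mon15}}]\label{thm:Main}
Suppose there are $\delta=\delta(p)\in(0,1/2)$ and polynomials $L(p)$, $K(p)$
such that, for every $p$ and every $h\in\cH_p$:
\begin{enumerate}
\item[{\sf C1.}] $\btau_*(\bzero)\in(\delta,1-\delta)^p$.
\item[{\sf C2.}] $\Cov_{\btheta}(\bX)\succeq\id/L(p)$ whenever
$\btau_*(\btheta)\in[\delta,1-\delta]^p$.
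\item[{\sf C3.}] $|\log h(\bx)-\log h(\by)|\le K(p)$ for all
$\bx,\by\in\{0,1\}^p$.
\end{enumerate}
Suppose also that $\cH$ has a polynomial consistent estimator from sufficient
statistics. Then, for every $\eps>4p\delta\,(K(p)+\log(4/\delta))$, a number
$\hZ$ with
\begin{align}
e^{-\eps}\,Z(\bzero)\le\hZ\le e^{\eps}\,Z(\bzero)
\end{align}
can be computed in time polynomial in $1/\eps$ and in the description length
of $h$.
\end{theorem}

\begin{remark}
In \cite{Mon15} the theorem is worded with a constant $\delta$, but it is
applied with $\delta=1/(10pK(p))$. We therefore allow $\delta$ to depend on
$p$. Like the original algorithm, ours calls the estimator at $\delta\bone$,
so $\delta(p)$ is understood to be a rational number computable in time
polynomial in $p$. This convention loses nothing for constant $\delta$. For
any fixed real $\delta$, the first sentence of the proof below covers
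$p>1/(4\delta)$, and in the remaining dimensions $Z(\bzero)$ is a sum of
boundedly many terms. By enlarging $L(p)$, we also assume that it is an
integer and at least $2$.
\end{remark}

We need the following classical property of exponential families (see for
instance \cite{WJ08}). Its short proof is in Appendix \ref{app:Expo}.

\begin{proposition}\label{prop:Expo}
The map $\btau_*:\reals^p\to(0,1)^p$ has a smooth inverse $\btheta_*$. The
\emph{free energy}
\begin{align}
F(\btau)\equiv\log Z(\btheta_*(\btau))-\<\btheta_*(\btau),\btau\>\label{eq:F}
\end{align}
has gradient $-\btheta_*(\btau)$ and negative definite Hessian
$-[\Cov_{\btheta_*(\btau)}(\bX)]^{-1}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
If $p\delta>1/4$, then $\eps>K(p)+2$, and by {\sf C3} we can return
$\hZ=2^ph(\bzero)$. So assume $p\delta\le 1/4$. From now on we only use that
$\eps>8p\delta$.

Write $L=L(p)$, $D=[\delta,1-\delta]^p$ and $\bmu=\btau_*(\bzero)$. By
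{\sf C2}, we have $-L\,\id\preceq\nabla^2F\preceq 0$ on $D$. Hence Taylor's
formula gives, for all $\btau,\bsigma\in D$,
\begin{align}
0\le F(\btau)+\<\btheta_*(\btau),\btau-\bsigma\>-F(\bsigma)\le
\frac{L}{2}\,\|\btau-\bsigma\|_2^2\,.\label{eq:Taylor}
\end{align}
By {\sf C1} we may take $\btau=\bmu$, where $\btheta_*$ vanishes. This shows that, on
$D$, the function $F$ lies between $F(\bmu)-Lp/2$ and $F(\bmu)=\log Z(\bzero)$.

\vspace{0.2cm}
\noindent{\bf The walk.} Let
\begin{align}
m=2L+\lceil 4L^2p/\eps\rceil\,,\qquad \eta=(1-2\delta)/m^2\,,\qquad
\Gamma=\{\delta,\delta+\eta,\dots,1-\delta\}^p\,,
\end{align}
and abbreviate $\bhtheta(\btau)=\bhtheta(\btau,1/m^2)$. A \emph{move} goes
from $\btau\in\Gamma$ to a point $\bsigma=\btau\pm\eta\be_i\in\Gamma$, and its
\emph{gain} is $g=\<\bhtheta(\btau),\btau-\bsigma\>$. Start at
$\btau^0=\delta\bone$. As long as some move has gain at least $\eta/m$, make
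one such move. When there is none, return $\hZ$ defined by
\begin{align}
\log\hZ=\log h(\bzero)-\<\bhtheta(\btau^0),\btau^0\>+S\,,\label{eq:Output}
\end{align}
where $S$ is the sum of the gains of the moves made.

\vspace{0.2cm}
\noindent{\bf At the start.} For $\btheta=\btheta_*(\btau^0)$, each $X_i$
equals $1$ with probability $\delta$. By the union bound,
\begin{align}
1-p\delta\le\prob_{\btheta}(\bX=\bzero)=\frac{h(\bzero)}{Z(\btheta)}\le 1\,.
\label{eq:Union}
\end{align}
So $\log Z(\btheta)$ is within $2p\delta$ of $\log h(\bzero)$. Also
$|\<\bhtheta(\btau^0)-\btheta,\btau^0\>|\le p\delta$. Thus Eqs.~(\ref{eq:F})
and (\ref{eq:Output}) give
\begin{align}
\big|\log\hZ-S-F(\btau^0)\big|\le 3p\delta\,.\label{eq:Start}
\end{align}

\vspace{0.2cm}
\noindent{\bf Along the way.} By Eq.~(\ref{eq:Taylor}), every move that is
made satisfies
\begin{align}
\big|F(\bsigma)-F(\btau)-g\big|\le\frac{\eta}{m^2}+\frac{L\eta^2}{2}
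\le\frac{L\eta}{m^2}\le\frac{L}{m}\,g\,.\label{eq:Relative}
\end{align}
Summing, we see that at any time the current point $\btau$ and the current
total $S$ satisfy
\begin{align}
\big|F(\btau)-F(\btau^0)-S\big|\le\frac{L}{m}\,S\,.\label{eq:Sum}
\end{align}
Since $L/m\le 1/2$ and $F(\btau)-F(\btau^0)\le Lp/2$, this forces $S\le Lp$.
Hence the walk stops after at most $Lpm/\eta\le 2Lpm^3$ moves, and the
right-hand side of Eq.~(\ref{eq:Sum}) is at most $L^2p/m$.

\vspace{0.2cm}
\noindent{\bf At the end.} Let $\btau$ be the last point, and let
$s_i=\sign(\tau_i-\mu_i)$. If $s_i\neq 0$, then
$\btau-\eta s_i\be_i\in\Gamma$, because $\bmu\in D$. The move to this point has
gain $\eta s_i\htheta_i(\btau)$, which is less than $\eta/m$ since the walk has
stopped. So $s_i\theta_{*,i}(\btau)\le 2/m$ for every $i$, and
Eq.~(\ref{eq:Taylor}) with $\bsigma=\bmu$ gives
\begin{align}
0\le\log Z(\bzero)-F(\btau)\le
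\sum_{i=1}^p s_i\theta_{*,i}(\btau)\,|\tau_i-\mu_i|\le\frac{2p}{m}\,.
\label{eq:End}
\end{align}

Adding Eqs.~(\ref{eq:Start}), (\ref{eq:Sum}) and (\ref{eq:End}), we obtain
\begin{align}
\big|\log\hZ-\log Z(\bzero)\big|\le 3p\delta+\frac{L^2p}{m}+\frac{2p}{m}
\le\frac{3\eps}{8}+\frac{\eps}{4}+\frac{\eps}{8}=\frac{3\eps}{4}\,.
\end{align}
This leaves $\eps/4$ for the numerical evaluation of $\hZ$. The estimator is
called at most $2Lpm^3+1$ times, with precision $1/m^2$, at grid points of
polynomial description length. The running time is therefore polynomial.
\end{proof}

\section{An example}
\label{sec:Example}

In \cite{Mon15}, Theorem \ref{thm:Main} is applied to the anti-ferromagnetic
Ising model on a simple $k$-regular graph $G=(V,E)$ with $p$ vertices. For a fixed
$\beta>0$, its weight is
\begin{align}
h(\bx)=\exp\big\{2\beta\cdot\#\{(i,j)\in E:\,x_i\neq x_j\}\big\}\,.
\end{align}
The source of hardness is the next result, which is the zero-field case of
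\cite[Theorem 2]{SS12} in the stronger form stated in the text following that theorem.

\begin{theorem}[Sly and Sun]\label{thm:SlySun}
Let $k\ge 3$ and $\beta>\atanh(1/(k-1))$. There is $\eps_0=\eps_0(k,\beta)>0$
such that, unless $\RP=\NP$, no polynomial-time algorithm approximates
$Z(\bzero)$ within a factor $e^{\eps_0p}$ on all $k$-regular graphs.
\end{theorem}

This weight is unchanged when all coordinates are flipped, so the destination
$\bmu=\bone/2$ of the walk is known in advance. We can go there along a
straight line. This proves \cite[Corollary 3.1]{Mon15} without verifying
{\sf C2}, and shows that constant accuracy is already hard.

\begin{corollary}
Let $k,\beta,\eps_0$ be as in Theorem \ref{thm:SlySun}. Unless $\RP=\NP$, no
polynomial-time algorithm, given $G$ and a rational $t\in(0,1/2]$, computes
every coordinate of $\btheta_*(t\bone)$ with error at most $\eps_0$. In
particular, unless $\RP=\NP$, this model has no polynomial consistent estimator from sufficient
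statistics.
\end{corollary}
\begin{proof}
Let $u(t)=-\<\btheta_*(t\bone),\bone\>/p$. By Proposition \ref{prop:Expo},
$u$ is the derivative of the concave function $F(t\bone)/p$, so it decreases
on $(0,1/2]$ to $u(1/2)=0$. Changing $x_i$ from $0$ to $1$ multiplies
$p_{\btheta}(\bx)$ by at most $e^{\theta_i+2\beta k}$. For
$\btheta=\btheta_*(t\bone)$ this gives $t\le e^{\theta_i+2\beta k}$, and hence
$0\le u(t)\le 2\beta k+\log(1/t)$.

Now let $t\to 0$ in $F(t\bone)=\log Z(\btheta_*(t\bone))+p\,t\,u(t)$. The second
term tends to $0$. By Eq.~(\ref{eq:Union}) with $t$ in place of $\delta$, the
first tends to $\log h(\bzero)=0$. Therefore
\begin{align}
\frac{1}{p}\log Z(\bzero)=\frac{1}{p}\,F(\bone/2)=\int_0^{1/2}u(t)\,{\rm d}t\,.
\end{align}
For a positive integer $n$ and $a=1/(2n)$, monotonicity gives
\begin{align}
0\le\int_0^{1/2}u(t)\,{\rm d}t-a\sum_{j=1}^nu(ja)\le\int_0^au(t)\,{\rm d}t
\le a\big(2\beta k+1+\log(1/a)\big)\,.
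\end{align}
Fix $n=n(k,\beta)$ so that the last expression is at most $\eps_0/4$. An
algorithm as in the statement gives each $u(ja)$ within $\eps_0$, and so gives the
Riemann sum within $\eps_0/2$. With $n$ calls we obtain $\log Z(\bzero)$
within $3\eps_0p/4$, and Theorem \ref{thm:SlySun} implies $\RP=\NP$.
\end{proof}

\section{Discussion and related literature}
\label{sec:Discussion}

The closest earlier work is \cite{Mon15}. The statement of Theorem
\ref{thm:Main} is taken from there, as are two ideas: using the estimator as a
gradient oracle for $F$, and recovering values of $F$ by summing gradients from
the corner $\delta\bone$. Three parts of that proof are no longer needed.
\begin{enumerate}
\item \emph{The separate optimization stage.} The original proof first locates
the maximum by projected gradient, quoting the convergence theorem of Beck and
Teboulle \cite{BT09}. It then integrates along a second path, with a second error
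analysis. Here one path serves both purposes, and Eq.~(\ref{eq:Relative})
gives both termination and accuracy. No result on optimization algorithms is used.
\item \emph{The stability analysis.} The original proof assumes an exact
oracle, and then shows in its Appendix B that the actual iterates stay close to
the ideal ones. Here there is no ideal trajectory to follow. Estimation errors
may change the route completely, and the same bounds hold for every route.
\item \emph{The entropy estimates.} The original proof evaluates $F$ at the
corner through the Gibbs variational principle, subadditivity of entropy and
{\sf C3}. We read the term $\<\btheta_*(\btau^0),\btau^0\>$ off the estimator,
and what remains is the union bound (\ref{eq:Union}).
\end{enumerate}
Because of the last point, when $p\delta\le 1/4$ the theorem holds without
{\sf C3}, and for all $\eps>8p\delta$. The price of the simpler argument is a
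larger polynomial: our bound on the number of calls is $O(Lpm^3)$, against
$O(1+Lp/\eps)$ in \cite{Mon15}. This affects neither the theorem nor its
consequences.

The other reductions that we know of also contain a general method of convex
optimization. A second proof, outlined in \cite[Section 4]{Mon15}, builds an
evaluation oracle for $F$ and appeals to the ellipsoid method. That method
also underlies the related equivalences of Singh and Vishnoi \cite{SV14} and
of Roughgarden and Kearns \cite{RK13}, which concern different oracles.
Bresler, Gamarnik and Shah \cite{BGS14} treat the hard-core model. They
approximate the marginals by projected gradient and strong convexity, and then
pass to the partition function by self-reducibility. Their weights can vanish,
so the set of means is a complicated polytope, a difficulty that
Theorem \ref{thm:Main} does not address. On the positive side, Jayakumar et
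al.\ \cite{JSV26} show that Ising models of bounded width can be learned efficiently, to fixed
accuracy, from moments of higher but bounded order.

The individual devices in our proof are familiar. Coordinate steps of fixed
size are used in forward stagewise regression \cite{Tib15} and in compass search
\cite{KLT03}. The bound (\ref{eq:End}) is a form of the duality gap
certificate of the Frank--Wolfe method \cite{Jag13}. Computing a normalizing
constant along a path that begins at a trivial model is known as thermodynamic
integration \cite{GM98}. What we add is the observation that a walk which accepts
only gains above a threshold measures its own ascent to small relative error,
and that this is enough for the whole reduction.

\appendix

\section{The inverse of the moment map}
\label{app:Expo}

\begin{proof}[Proof of Proposition \ref{prop:Expo}]
Let $A=\log Z$. Differentiating the finite sum gives
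$\nabla A(\btheta)=\btau_*(\btheta)$ and
$\nabla^2A(\btheta)=\Cov_{\btheta}(\bX)$. Every point of $\{0,1\}^p$ has
positive probability, so the mean lies in $(0,1)^p$ and the covariance is
positive definite. Fix $\btau\in(0,1)^p$. Keeping only the term of
$Z(\btheta)$ in which $x_i=1$ exactly when $\theta_i>0$, we get
\begin{align}
A(\btheta)-\<\btheta,\btau\>\ge\min_{\bx}\log h(\bx)+
\sum_{i=1}^p\min(\tau_i,1-\tau_i)\,|\theta_i|\,.
\end{align}
The left-hand side is thus strictly convex in $\btheta$ and tends to infinity
with $\|\btheta\|_2$. It has exactly one critical point, which is the unique
solution $\btheta_*(\btau)$ of $\btau_*(\btheta)=\btau$. By the inverse
function theorem, $\btheta_*$ is smooth, with symmetric Jacobian
$J=[\Cov_{\btheta_*(\btau)}(\bX)]^{-1}$. Finally, the chain rule gives
$\nabla F(\btau)=J\,\big(\nabla A(\btheta_*(\btau))-\btau\big)-\btheta_*(\btau)
=-\btheta_*(\btau)$, and so $\nabla^2F(\btau)=-J$.
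\end{proof}

\end{document}
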